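\documentclass[12pt]{amsart}
\usepackage{a4wide}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\br}{\bar{\rho}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Monotone mean-variance prices and the critical correlation]{Monotone Mean-Variance Prices of Claims on a Stochastic Factor{\textemdash}the Critical Correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{91G10; 91G20; 60G44; 93E20}
\keywords{monotone mean-variance preferences; indifference price; stochastic factor model; large positions; St.~Petersburg paradox}

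\begin{abstract}
We consider a market with one stock, a bounded market price of risk and a non-tradable factor whose correlation with the stock is a constant $\rho\in(-1,1)$. We ask how much an investor with monotone mean-variance preferences would pay for a non-negative claim on the factor. We show that the price of every such claim is finite if and only if $\rho^2<1/2$. For $\rho^2>1/2$ the critical moment of the claim is of order $(|\rho|-\sqrt{1-\rho^2})^2$. Under an explicit equivalent measure this moment is necessary but not sufficient for a finite price. It has to be reinforced by a factor $\exp(c(\log^+\xi)^{1/3})$, and we find the critical constant $c$. For $\rho^2=1/2$ the critical moment is that of order $1/2$ of the logarithm of the claim. In addition, we describe the price of $n$ units of a non-zero claim which has a moment of order greater than one and vanishes with positive probability. It has an explicit finite limit if $\rho^2<1/2$. Otherwise it equals $n^{2-1/\rho^2}\exp((d+o(1))\sqrt{\log n})$, where $d$ is an explicit multiple of a Gaussian quantile.
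\end{abstract}

\maketitle

\section{Introduction.}

The mean-variance criterion of Markowitz \cite{Markowitz} may rank a smaller payoff above a larger one. Maccheroni et al. \cite{MMRT} removed this defect by passing to the functional
\begin{equation}\label{V}
V_\theta(X):=\inf\left\{\E[YX]+\frac{1}{2\theta}\left(\E[Y^2]-1\right)\colon\ Y\in L^2,\ Y\geq0,\ \E[Y]=1\right\},
\end{equation}
where $\theta>0$ measures risk aversion. It is finite for every random variable whose negative part is square integrable (see \v{C}ern\'y \cite{Cerny}). In particular, an investor who cannot trade assigns a finite value to any lottery of St.~Petersburg type, however fast its prizes grow.

The continuous time portfolio problem for \eqref{V} was solved by Trybu{\l}a and Zawisza \cite{TZ} in a model with one stock and one non-tradable factor. They found that the Markowitz strategy remains optimal. Strub and Li \cite{SL} and \v{C}ern\'y \cite{Cerny} traced this coincidence to the continuity of prices. Models with jumps were solved by Li et al. \cite{LLP} and \v{C}ern\'y et al. \cite{CRS1}, and general divergence preferences on unbounded payoffs were treated in \cite{CRS2}.

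The starting point of this paper is a detail of \cite{TZ}. The Hamilton-Jacobi-Bellman-Isaacs equation is linearized there by a power transformation with exponent $1/(2\rho^2-1)$, where $\rho$ is the correlation between the stock and the factor. Thus the case $\rho^2=1/2$ needs a separate substitution. The resulting formula for the value passes continuously through this case, so the distinction looks purely technical. It is natural to ask whether the investor can notice on which side of $1/2$ the number $\rho^2$ lies.

We show that she can, as soon as she is offered a non-negative claim $\xi$ on the factor. Let $\Pi(\xi)$ be her indifference price and let $\br=\sqrt{1-\rho^2}$. Assuming that $|\rho|<1$ and that the market price of risk is bounded, we prove the following.
\begin{itemize}
\item If $\rho^2<1/2$, then $\Pi(\xi)$ is finite for every claim.
\item If $\rho^2=1/2$, then $\Pi(\xi)$ is finite when $\log^+\xi$ has a moment of order greater than $1/2$, and infinite when it lacks a moment of order less than $1/2$.
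\item If $\rho^2>1/2$, then the critical moment of $\xi$ is of order $\alpha=(|\rho|-\br)^2$. Under an explicit equivalent measure, integrability of $\xi^\alpha$ is necessary for a finite price. Integrability of $\xi^\alpha\exp(c(\log^+\xi)^{1/3})$ is sufficient if $c>c_*$ and is not sufficient if $c<c_*$, where
\[
c_*=3\br\left(3\pi^2|\rho|\alpha\right)^{1/3}.
\]
\end{itemize}
Hence, for $\rho^2\geq1/2$, a lottery of finite value and a market of finite value may be worth infinitely much together. The transition is also visible for ordinary options. Suppose that $\xi$ has a moment of order greater than one and $0<P(\xi=0)<1$. For $\rho^2<1/2$ the total price $\Pi(n\xi)$ of $n$ units has an explicit finite limit. For $\rho^2\geq1/2$ it is unbounded, and we determine $\log\Pi(n\xi)$ up to $o(\sqrt{\log n})$.

Explicit results for claims on a non-tradable factor usually rest on the distortion transformation of Zariphopoulou \cite{Zari}, or on its non-Markovian form due to Tehranchi \cite{Tehranchi}. Hobson \cite{Hobson} obtained the corresponding formulas for $q$-optimal martingale measures. Our Lemma \ref{power} is a version of these formulas, and the case $\rho^2<1/2$ follows from it quickly. Large positions were studied by Owen and \v{Z}itkovi\'c \cite{OZ} and Robertson \cite{Robertson}. For utilities with power tails, which are the closest to \eqref{V}, their results concern the price per unit. In our situation this price tends to zero, and the question is at what rate. As far as we know, neither this rate nor the critical moments have been determined before.

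The main difficulty is that the dual criterion $\E[Y^2+Y\xi]$ is not homogeneous in $Y$, so the distortion transformation does not apply to it. We use special functions in the spirit of Burkholder \cite{Burkholder}. Locally they behave like $Y^r$, with an exponent $r$ which moves between $1$ and $2$ and slows down near one distinguished value. Similar differential inequalities govern Gaussian noise stability (see Ivanisvili and Volberg \cite{IV}). The cube root appears for the same reason as in the critical barrier for branching random walks found by Jaffuel \cite{Jaffuel}, and the ordinary differential equation \eqref{ode} below is the one used in that paper.

Section 2 contains the model and the dual problem. Sections 3 and 4 deal with finiteness of the price under weak and strong correlation. Large positions for $\rho^2\geq1/2$ are studied in Section 5. In Section 6 we settle the critical correlation and state the general result, and in Section 7 we give examples.

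\section{Description of the model.}

Let $W^1$, $W^2$ be independent Brownian motions on $[0,T]$ which generate the (augmented) filtration of $(\Omega,\mathcal F,P)$. All amounts are expressed in $T$-forward values. The stock and the factor satisfy
\[
\left\{
\begin{aligned}
dS_t&=\sigma(Z_t)S_t\left(\lambda(Z_t)dt+dW^1_t\right),\\
dZ_t&=a(Z_t)dt+b(Z_t)dW_t,\qquad W:=\rho W^1+\br W^2.
\end{aligned}
\right.
\]
\emph{Throughout the paper we assume that this system has a strong solution, $\sigma>0$, $|\rho|<1$ and $\lambda$ is bounded.} We write $\lambda_t=\lambda(Z_t)$ and $K_t=\int_0^t\lambda_s^2ds$, and we denote by $(\cG_t)$ the filtration of $W$. The proofs use only the fact that $(\lambda_t)$ is bounded and $(\cG_t)$-progressive. Changing the signs of $W^2$, $W$, $b$ and $\rho$ if necessary, we take $\rho\geq0$ in all proofs.

\subsection*{Formulation of the problem.}

A strategy is a progressive process $\varphi$ (the amount in the stock times its volatility) with $\E\int_0^T\varphi_t^2dt<\infty$. Its gain is $X^\varphi=\int_0^T\varphi_t(\lambda_tdt+dW^1_t)$. The initial wealth plays no role, because $V_\theta$ is translation invariant.

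\begin{definition}
A \emph{claim} is a finite, non-negative, $\cG_T$-measurable random variable $\xi$. Its (buyer's indifference) \emph{price} is
\[
\Pi(\xi):=\sup_\varphi V_\theta(X^\varphi+\xi)-\sup_\varphi V_\theta(X^\varphi)\in[0,+\infty].
\]
\end{definition}

\subsection*{The dual problem.}

Let $\cD$ be the set of all densities $Y$ from \eqref{V} such that $\E[YX^\varphi]=0$ for all $\varphi$. It is closed and convex in $L^2$. By the martingale representation theorem, a square integrable density belongs to $\cD$ if and only if the $dW^1$-integrand of its martingale $(Y_t)$ equals $-\lambda_tY_t$. So the set $\cD_+$ of strictly positive elements of $\cD$ consists of the terminal values of those solutions to
\begin{equation}\label{Y}
dY_t=Y_t\left(-\lambda_tdW^1_t+\eta_tdW^2_t\right),\qquad Y_0=1,
\end{equation}
which are square integrable martingales. Here $\eta$ is progressive and $\int_0^T\eta_t^2dt<\infty$ a.s. Mixing with the solution for $\eta=0$, we see that $\cD_+$ is dense in $\cD$. Put
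\[
\cJ(\xi):=\inf_{Y\in\cD}\E\left[Y^2+Y\xi\right].
\]
If $\xi$ is bounded, then the infimum can be restricted to $\cD_+$. The next lemma is a standard minimax statement.

\begin{lemma}\label{dual}
For every claim, $2\theta\,\Pi(\xi)=\cJ(2\theta\xi)-\cJ(0)$. In particular, $\Pi(\xi)<\infty$ if and only if $\E[Y\xi]<\infty$ for some $Y\in\cD$.
\end{lemma}

\begin{proof}
Let $f(Y)=\E[Y\xi]+\frac1{2\theta}(\E[Y^2]-1)$ and $v=\sup_\varphi V_\theta(X^\varphi+\xi)$. We have to show that $v=\inf_{\cD}f$. The inequality $v\leq\inf_{\cD}f$ is clear, so assume that $v<\infty$.

The map $X\mapsto V_\theta(X+\xi)$ is finite and concave on $L^2$ and bounded from below on balls, hence continuous. Therefore $v$ is also its supremum over the closure of the space of gains. Let $\mathsf p$ be the orthogonal projection onto this closure. The function $f$ is convex, lower semicontinuous, coercive and not identically infinite on the set of all square integrable densities. Thus $f(Y)+\frac k2\|\mathsf pY\|^2$ has a minimizer $Y_k$ on this set. By convexity, $Y_k$ also minimizes $f(Y)+k\E[Y\mathsf pY_k]$, which gives
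\[
f(Y_k)+k\|\mathsf pY_k\|^2=V_\theta(k\mathsf pY_k+\xi)\leq v.
\]
Hence $(Y_k)$ is bounded in $L^2$ and $\mathsf pY_k\to0$. Any weak cluster point $Y$ lies in $\cD$ and satisfies $f(Y)\leq v$.
\end{proof}

\subsection*{Auxiliary results.}

For $q\in(1,2]$ we define on $\cG_T$ the measure
\[
\frac{dP^{(q)}}{dP}=\mathcal E\left(-q\rho\int\lambda\,dW\right)_T,
\]
with expectation $\E^{(q)}$. This density and its inverse have all moments. Under $P^{(q)}$ the process $W^{(q)}=W+q\rho\int\lambda\,dt$ is a Brownian motion, and every $(\cG_t)$-local martingale is a constant plus a stochastic integral with respect to it. Given $q$ and a progressive, pathwise square integrable process $\nu$, we always write
\[
N_t=\int_0^t\nu_s\,dW^{(q)}_s,\qquad\tau_t=\int_0^t\nu_s^2\,ds.
\]
For a positive It\^o process $\Psi$, let $\cL\Psi$ denote the $dt$-coefficient of $d\Psi/\Psi$ under $P$. Let $Y$ solve \eqref{Y} and $\Psi=\exp\Theta(\log Y,N,\tau)$, where $\Theta$ is of class $\mathcal C^2$ with gradient $(r,u,v)$. The It\^o formula gives
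\begin{equation}\label{ito}
\begin{aligned}
\cL\Psi={}&\tfrac12r(r-1)(\eta^2+\lambda^2)+\br ru\,\eta\nu+\left(\tfrac12u^2+v\right)\nu^2+\rho u(q-r)\lambda\nu\\
&+\tfrac12\Theta_{11}(\eta^2+\lambda^2)+\Theta_{12}(\br\eta-\rho\lambda)\nu+\tfrac12\Theta_{22}\nu^2.
\end{aligned}
\end{equation}
The letter $C$ denotes positive constants which may change from line to line. They never depend on the parameters $\eps$, $\Lambda$ and $L$ introduced later.

\begin{lemma}\label{verif}
If $\cL\Psi\leq C$, then $\E[\Psi_\varsigma]\leq e^{CT}\Psi_0$ for all stopping times $\varsigma\leq T$. If in addition $Y$ solves \eqref{Y} and $Y^2/\Psi$ is bounded, then $Y_T\in\cD_+$.
\end{lemma}

\begin{proof}
The process $e^{-Ct}\Psi_t$ is a positive local supermartingale, hence a supermartingale. Under the additional assumption $\sup_\varsigma\E[Y_\varsigma^2]<\infty$, so $Y$ is a square integrable martingale.
\end{proof}

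The following lemma is the distortion formula of \cite{Zari,Tehranchi,Hobson} in the form we need.

\begin{lemma}\label{power}
Let $q\in(1,2]$, $q\rho^2\neq1$ and $\delta=(q-1)/(q\rho^2-1)$. Let $\zeta>0$ be $\cG_T$-measurable, bounded and bounded away from zero. Then
\[
\E[Y^q\zeta]\geq\left(\E^{(q)}\left[\left(\zeta e^{q(q-1)K_T/2}\right)^{1/\delta}\right]\right)^\delta,\qquad Y\in\cD.
\]
For $q=2$ equality holds for some $Y\in\cD_+$.
\end{lemma}

\begin{proof}
It is enough to consider $\cD_+$. Write
\[
M_t:=\E^{(q)}\left[\left(\zeta e^{q(q-1)K_T/2}\right)^{1/\delta}\,\middle|\,\cG_t\right]=M_0e^{N_t-\tau_t/2}
\]
and $\Psi=Y^qM^\delta e^{-q(q-1)K/2}$. Since $\delta(\delta-1)=q\br^2\delta^2/(q-1)$, formula \eqref{ito} yields
\[
\cL\Psi=\frac12q(q-1)\left(\eta+\frac{\br\delta}{q-1}\nu\right)^2\geq0.
\]
By the Doob inequality $\sup_t\Psi_t$ is integrable, so $\E[Y_T^q\zeta]=\E[\Psi_T]\geq M_0^\delta$. For $q=2$ and $\eta=-\br\delta\nu$ we have $\cL\Psi=0$. Then $\E[\Psi_T]\leq M_0^\delta$, and $Y_T\in\cD_+$ by Lemma \ref{verif}.
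\end{proof}

Our special functions are built as follows.

\begin{definition}
Let $\omega$ be a Lipschitz function on $[1,2]$ which vanishes at both ends and dominates a positive multiple of $(r-1)(2-r)$. Let $r_0\in(1,2)$ and let $r(\cdot)$ solve $r'=\omega(r)$, $r(0)=r_0$. The \emph{profile} determined by $(\omega,r_0)$ is
\[
F(z):=\int_z^\infty(2-r(y))\,dy,\qquad z\in\mathbb R.
\]
\end{definition}

Clearly $F'=r-2$ and $F''=\omega(r)$. Writing $2-r=1-(r-1)$ on the negative half-line, we also get
\begin{equation}\label{profile}
F(z)\geq\max\{0,-z-\Delta\},\qquad\Delta:=\int_1^{r_0}\frac{r-1}{\omega(r)}\,dr,\qquad F(0)=\int_{r_0}^2\frac{2-r}{\omega(r)}\,dr.
\end{equation}
We will use feedback controls $\eta$ equal to $\nu$ times a bounded Lipschitz function of $r(\log Y-B)$, where $B$ is a given continuous process. The equation for $\log Y$ then has Lipschitz coefficients with respect to the integrators $\int\nu\,dW^2$ and $\tau$, so it has a unique solution on $[0,T]$.

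\section{Weak correlation case.}

\begin{theorem}\label{weak}
Suppose that $\rho^2<1/2$. Then every claim $\xi$ has a finite price. If $P(\xi=0)>0$, then
\[
\lim_{n\to\infty}\Pi(n\xi)=\frac{m(\{\xi=0\})-m(\Omega)}{2\theta},\quad\text{where}\quad m(A):=\left(\E^{(2)}\left[e^{(2\rho^2-1)K_T}\one_A\right]\right)^{\frac1{2\rho^2-1}}.
\]
\end{theorem}

\begin{proof}
We first show that, for $A\in\cG_T$ with $P(A)>0$,
\begin{equation}\label{mA}
m(A)=\min\left\{\E[Y^2]\colon\ Y\in\cD,\ Y=0\text{ outside }A\right\}.
\end{equation}
Apply Lemma \ref{power} with $q=2$ and $\zeta_k=1+k\one_{A^c}$. Since $\delta<0$, the numbers $\min_{\cD}\E[Y^2\zeta_k]$ increase to $m(A)<\infty$. Thus $\E[Y^2]\geq m(A)$ for every $Y$ in \eqref{mA}. The minimizers $Y_k$ satisfy $\E[Y_k^2]+k\E[Y_k^2\one_{A^c}]\leq m(A)$, so their weak cluster point attains the minimum in \eqref{mA}.

Taking $A=\{\xi\leq k\}$ with $k$ large and using Lemma \ref{dual}, we get $\Pi(\xi)<\infty$. Now let $A=\{\xi=0\}$. By \eqref{mA}, $\cJ(n\xi)$ increases to a limit $J\leq m(A)$. Choose $Y_n\in\cD$ with $\E[Y_n^2+nY_n\xi]\leq J+1/n$. A weak cluster point $Y$ satisfies $\E[Y^2]\leq J$ and $\E[Y\min\{\xi,1\}]=0$. Hence $J=m(A)$. Finally, $\cJ(0)=m(\Omega)$.
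\end{proof}

\section{Strong correlation case.}

In this section $\rho^2>1/2$. We put
\[
\beta=|\rho|-\br,\qquad\alpha=\beta^2,\qquad q=1+\frac{\br}{|\rho|},\qquad D=2\pi\sqrt{\frac{|\rho|\br^3}{\alpha}}.
\]
Direct calculations give $2-q=\beta/|\rho|$ and
\begin{gather}
\frac{(2-r)(\rho^2r-1)}{r-1}=\alpha-\frac{\rho^2(r-q)^2}{r-1},\qquad r>1,\label{key}\\
c_*:=3\br\left(3\pi^2|\rho|\alpha\right)^{1/3}=\min_{j>0}\left(\alpha j+\frac{3D^2}{j^2}\right).\label{cstar}
\end{gather}

\begin{lemma}\label{track}
Fix $\vartheta\in(0,1)$. There exist a Lipschitz function $g$ on $[1,2]$ and profiles $F_\eps$, $\eps\in(0,1]$, with associated functions $r_\eps$ and constants $\Delta_\eps$, such that:
\begin{enumerate}
\item[(i)] $F_\eps$ is non-decreasing in $\eps$ and $\Delta_\eps\leq\vartheta^{-2}D\eps^{-1/2}+C$;
\item[(ii)] if $dB=dN-\frac12(\alpha+\eps)d\tau$, $z=\log Y-B$ and $\eta=-g(r_\eps(z))\nu$, then
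\[
\cL\left(Y^2e^{F_\eps(z)}\right)\leq C.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Define
\[
g(r)=\frac{\br(2-r)}{\max\{r-1,\br^2\}},\qquad h(r)=\min\left\{\alpha,\frac{\rho^2(r-q)^2}{r-1}\right\},\qquad\Sigma(r)=\rho^2+(g(r)+\br)^2.
\]
As $q-1>\br^2$, we have $g(q)=\beta$ and $\Sigma(q)=2\rho^2$. Moreover,
\begin{equation}\label{ham}
r(r-1)g^2-2\br r(2-r)g+(2-r)^2-\alpha(2-r)\leq-(2-r)h.
\end{equation}
For $r-1\geq\br^2$ this follows from \eqref{key}. For $r-1<\br^2$ the sum of the first three terms is at most $(2-r)^2(1-r)\leq0$.

Let $r_0=(q+2)/2$ and let $\chi$ be a Lipschitz function with values in $[0,1]$, equal to $1$ on $[1,q]$ and to $0$ on $[r_0,2]$. Let $F_\eps$ be the profile determined by $r_0$ and
\[
\omega_\eps(r)=\vartheta\min\left\{1,\frac{r-1}{\br^2}\right\}\frac{(2-r)(h(r)+\eps\chi(r))}{\Sigma(r)}.
\]
The value $r_\eps(z)$ does not depend on $\eps$ for $z\geq0$ and is non-increasing in $\eps$ for $z<0$. So $F_\eps$ is non-decreasing in $\eps$. Substituting $r=q+s\sqrt\eps$ in \eqref{profile}, we get by dominated convergence
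\[
\lim_{\eps\to0}\sqrt\eps\,\Delta_\eps=\frac{2\rho^2(q-1)}{\vartheta(2-q)}\int_{\mathbb R}\frac{ds}{1+\rho^2s^2/(q-1)}=\frac D\vartheta.
\]
This proves (i).

For (ii) we use \eqref{ito} with $r=r_\eps(z)$, $u=2-r$ and $v=-\frac12(\alpha+\eps)(2-r)$. The second line of \eqref{ito} equals $\frac12\omega_\eps(\Sigma\nu^2+2\rho\lambda\nu+\lambda^2)$. Put $k=(2-r)(h+\eps)$. Then $\omega_\eps\Sigma\leq\vartheta k$, and both $\omega_\eps$ and $(2-r)|q-r|$ are at most $C\sqrt k$. By \eqref{ham},
\[
\cL\left(Y^2e^{F_\eps(z)}\right)\leq-\frac{1-\vartheta}2k\nu^2+C\sqrt k\,|\nu|+C,
\]
and the right hand side is bounded from above.
\end{proof}

\begin{theorem}\label{strong}
Suppose that $\rho^2>1/2$, and for a claim $\xi$ let
\[
I_c(\xi):=\E^{(q)}\left[\xi^\alpha\exp\left(c(\log^+\xi)^{1/3}\right)\right].
\]
\begin{enumerate}
\item[(a)] If $\Pi(\xi)<\infty$, then $I_0(\xi)<\infty$.
\item[(b)] If $I_c(\xi)<\infty$ for some $c>c_*$, then $\Pi(\xi)<\infty$.
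\item[(c)] For every $c<c_*$ there is a claim with $I_c(\xi)<\infty$ and $\Pi(\xi)=\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (a)]
Let $Y\in\cD$ satisfy $\E[Y\xi]<\infty$, and let $\xi_k=\min\{1+\xi,k\}$. Note that
\[
Y^q\xi_k^{2-q}=(Y^2)^{q-1}(Y\xi_k)^{2-q}\leq Y^2+Y\xi_k.
\]
In Lemma \ref{power} we have $\delta=1/(\rho\beta)>0$ and $(2-q)/\delta=\alpha$. Thus $(\E^{(q)}[\xi_k^\alpha])^\delta\leq\E[Y^2+Y(1+\xi)]$, and we let $k\to\infty$.
\end{proof}

\begin{proof}[Proof of (b)]
Choose $\vartheta\in(0,1)$ with $\vartheta^{-3}c_*<c$. Let $\ell=\log^+\xi$, let
\[
M^0_t=\E^{(q)}\left[e^{\alpha\ell+c\ell^{1/3}}\,\middle|\,\cG_t\right]\geq1
\]
and let $\bar M$ be the running maximum of $M^0$. To limit drawdowns we add an Az\'ema-Yor martingale \cite{AY}:
\[
M:=M^0+(1-\vartheta)\bar M^\vartheta+\vartheta\bar M^{\vartheta-1}M^0,\qquad dM=\left(1+\vartheta\bar M^{\vartheta-1}\right)dM^0.
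\]
Then $x:=\log M$ has the form $x_0+N-\tau/2$. Since $M\geq M^0$ and $(1-\vartheta)\bar M^\vartheta\leq M\leq2\bar M$, we have
\begin{equation}\label{draw}
x_T\geq\alpha\ell+c\ell^{1/3},\qquad\max_{t\leq T}x_t\leq x_T/\vartheta+C.
\end{equation}

Let $j$ be the minimizer in \eqref{cstar}. Put $\eps_0=1$ and $\eps_i=\min\{1,D^2j^{-2}(\alpha/i)^{2/3}\}$ for $i\geq1$. Let $i_t$ be the integer part of $\max_{s\leq t}x_s-x_0$, let $\eps(t)=\eps_{i_t}$, and define
\[
B_t=\int_0^t\frac{dx_s}{\alpha+\eps(s)},\qquad\Psi_t=Y_t^2\exp F_{\eps(t)}(\log Y_t-B_t).
\]
Here $Y$ is driven by the feedback of Lemma \ref{track} with the current value $\eps(t)$. This value changes finitely many times, and each change can only decrease $\Psi$. Between the changes $\cL\Psi\leq C$. We can therefore apply Lemma \ref{verif} to the larger process obtained by dividing out the jumps of $\Psi$. By \eqref{profile} we get $Y_T\in\cD_+$ and
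\begin{equation}\label{final}
\E\left[Y_T\exp\left(B_T-\Delta_{\eps(T)}\right)\right]\leq\E[\Psi_T]<\infty.
\end{equation}

The increment of $x$ over each maximal interval on which $i_t$ is constant is at most $1$. Hence
\[
\alpha B_T=x_T-x_0-\int_0^T\frac{\eps(s)\,dx_s}{\alpha+\eps(s)}\geq x_T-x_0-\frac1\alpha\sum_{i\leq i_T}\eps_i\geq x_T-\frac{3D^2}{j^2}\left(\frac{i_T}\alpha\right)^{1/3}-C.
\]
By Lemma \ref{track}(i), $\Delta_{\eps(T)}\leq\vartheta^{-2}j(i_T/\alpha)^{1/3}+C$. Together with \eqref{cstar} and \eqref{draw} this gives
\[
\alpha\left(B_T-\Delta_{\eps(T)}\right)\geq x_T-\vartheta^{-3}c_*(x_T/\alpha)^{1/3}-C.
\]
As a function of $x_T\geq0$, the right hand side is bounded from below and eventually increasing. At the point $\alpha\ell+c\ell^{1/3}$ it equals $\alpha\ell+(c-\vartheta^{-3}c_*+o(1))\ell^{1/3}$ as $\ell\to\infty$. Consequently $B_T-\Delta_{\eps(T)}\geq\ell-C$, and \eqref{final} shows that $\E[Y_T\xi]<\infty$.
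\end{proof}

\begin{proof}[Proof of (c)]
We may assume that $c\geq0$. Fix $c_1$ and $\vartheta\in(0,1)$ with $c<c_1<\vartheta^4c_*$.

\medskip\noindent
1. \emph{The claim.} Let $\nu_t=(T-t)^{-1/2}$ and $B=N-\alpha\tau/2$ on $[0,T)$. Under $P^{(q)}$ this is a time changed Brownian motion with drift $-\alpha/2$. So $B_t\to-\infty$ as $t\to T$, and $\bar B=\sup_tB_t$ is exponentially distributed with parameter $\alpha$. Put
\[
\psi(y)=y-\frac{c_1}\alpha(y^+)^{1/3},\qquad\xi=\sup_{t<T}e^{\psi(B_t)}.
\]
The function $\psi$ is convex on $[0,\infty)$, so $\log\xi=\psi(\bar B)^+$. It follows that
\[
I_c(\xi)\leq1+\int_0^\infty\alpha e^{-(c_1-c)y^{1/3}}dy<\infty.
\]

\medskip\noindent
2. \emph{An ordinary differential equation.} Consider
\begin{equation}\label{ode}
\alpha y'(s)=-\frac{\vartheta^4D^2}{w^2(s)},\qquad w(s):=y(s)+\frac{c_1}\alpha s^{1/3},\qquad y(0)=1.
\end{equation}
As long as $w>0$, the function $j=w/s^{1/3}$ satisfies
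\[
3\alpha sj'=c_1-\alpha j-3\vartheta^4D^2j^{-2}\leq c_1-\vartheta^4c_*<0.
\]
So $w$ cannot stay above $1/4$ forever. Let $s_1$ be the first point with $w(s_1)=1/4$, and choose $s_0\in(0,s_1/2)$ with $y(2s_0)\geq1/2$.

\medskip\noindent
3. \emph{A submartingale.} Let $\Lambda$ be large and let $Y$ be the martingale of any element of $\cD_+$. The constants below do not depend on $Y$. Put $z=\log Y-B$ and $s=2s_0+B/\Lambda^3$. The pair $(z,B)$ starts in the compact region
\[
s_0\leq s\leq s_1,\qquad y(s)-\frac{w(s)}{q-1}\leq\frac z\Lambda\leq y(s),
\]
and reaches its boundary at a time $\varsigma<T$. In this region define $\Psi=e^{2B+qz+f(z,B)}$, where
\[
f(z,B)=(2-q)\Lambda y(s)-\frac{2\br}\beta\log\cos\left[\vartheta\pi\left(\frac{(q-1)(z/\Lambda-y(s))}{w(s)}+\frac12\right)\right].
\]
The argument of the cosine lies in $[-\vartheta\pi/2,\vartheta\pi/2]$. Therefore
\[
f_z=O(\Lambda^{-1}),\qquad f_B,f_{zz}=O(\Lambda^{-2}),\qquad f_{zB},f_{BB}=O(\Lambda^{-4}).
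\]
We use \eqref{ito} with $r=q+f_z$, $u=2-r+f_B$ and $v=-\alpha u/2$. The terms containing $\lambda$ are $O(1+|\nu|/\Lambda)$. Twice the sum of the other terms is
\begin{equation}\label{form}
r(r-1)\eta^2+2\br ru\,\eta\nu+(u^2-\alpha u)\nu^2+f_{zz}\left(\rho^2\nu^2+(\eta-\br\nu)^2\right)+O(\Lambda^{-4})(\eta^2+\nu^2).
\end{equation}
Let $\eta_0=-\br u\nu/(r-1)=-(\beta+O(\Lambda^{-1}))\nu$. The first three terms of \eqref{form} add up to $r(r-1)(\eta-\eta_0)^2$ plus
\[
\left(u^2\frac{\rho^2r-1}{r-1}-\alpha u\right)\nu^2=\left(\alpha f_B-\frac{\beta\rho^2}{\br}f_z^2+O(\Lambda^{-3})\right)\nu^2,
\]
where we used \eqref{key}. In the last two terms we can replace $\eta$ by $\eta_0$, because $r(r-1)(\eta-\eta_0)^2$ absorbs the error up to $O(\Lambda^{-4})\nu^2$. So \eqref{form} is at least
\[
\left(\alpha f_B-\frac{\beta\rho^2}{\br}f_z^2+2\rho^2f_{zz}+O(\Lambda^{-3})\right)\nu^2.
\]
By \eqref{ode} and direct differentiation,
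\[
\alpha f_B=-\frac{(2-q)\vartheta^4D^2}{\Lambda^2w^2}+O(\Lambda^{-3}),\qquad2\rho^2f_{zz}-\frac{\beta\rho^2}{\br}f_z^2=\frac{4\pi^2\vartheta^2\br^3}{\beta\Lambda^2w^2}=\frac{(2-q)\vartheta^2D^2}{\Lambda^2w^2}.
\]
Hence, for large $\Lambda$, the expression \eqref{form} is at least $\nu^2/(C\Lambda^2)$, and therefore $\cL\Psi\geq-C$ up to $\varsigma$. Since $\Psi$ is bounded in the region, we obtain
\begin{equation}\label{sub}
\E[\Psi_\varsigma]\geq e^{-CT}\Psi_0\geq e^{-CT}e^{(2-q)\Lambda/2}.
\end{equation}

\medskip\noindent
4. \emph{The boundary.} In the region we have $f\leq(2-q)\Lambda y+C$ and $\psi(B)\geq B-\Lambda(w-y)$. In particular,
\[
\Xi:=Y^2+Ye^{\psi(B)}\geq e^{2B+2z}+e^{2B+z-\Lambda(w-y)}.
\]
If $z=\Lambda y$, then $\Psi$ is at most $C$ times the first summand. If $z=\Lambda(y-w/(q-1))$, then it is at most $C$ times the second one. If $s=s_1$, then the geometric mean of the summands with weights $q-1$ and $2-q$ gives $\Psi\leq Ce^{(2-q)\Lambda/4}\Xi$. If $s=s_0$, then $\Psi\leq e^{-2s_0\Lambda^3+C\Lambda}\leq1$. Thus \eqref{sub} implies $\E[\Xi_\varsigma]\geq e^{(2-q)\Lambda/4}/C$ for large $\Lambda$.

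Let $\xi_\Lambda=\min\{\xi,e^{s_1\Lambda^3}\}$. As $e^{\psi(B_\varsigma)}\leq\xi_\Lambda$, optional sampling gives $\E[\Xi_\varsigma]\leq\E[Y_T^2+Y_T\xi_\Lambda]$. The claim $\xi_\Lambda$ is bounded, so
\[
\cJ(\xi)\geq\cJ(\xi_\Lambda)\geq e^{(2-q)\Lambda/4}/C.
\]
Letting $\Lambda\to\infty$, we get $\Pi(\xi)=\infty$.
\end{proof}

\section{Large positions.}

In this section $\rho^2\geq1/2$, and a different exponent is relevant. We put
\[
q=\rho^{-2},\qquad\gamma=2-q\in[0,1),\qquad\kappa=q\br,
\]
so that $\kappa\br=q-1$ and $\kappa^2=q(q-1)$. By $\tilde W$ we denote a standard Brownian motion and by $\Phi$ the standard normal distribution function. The first lemma provides lower bounds for prices.

\begin{lemma}\label{lower}
There are constants $C$ and $L_0$, depending only on the model, with the following property. Let $L\geq L_0$, $k=\log L$ and $I=[2L-Ck\sqrt L,2L+Ck\sqrt L]$. If $A\in\cG_T$, $x\leq\gamma L+k\sqrt L$ and $\cJ(e^L\one_A)<e^x$, then
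\begin{align}
P^{(q)}(A)&\leq P\left(\gamma L+\kappa\min_{s\in I}\tilde W_s\leq x+k\right)+\frac CL,\label{low1}\\
P^{(q)}(A)&\leq P\left(\kappa\max_{s\leq\min I}\tilde W_s\leq x+k\right)+\frac CL,\qquad\text{if }\gamma=0.\label{low2}
\end{align}
\end{lemma}

\begin{proof}
Take $Y_T\in\cD_+$ with $\E[Y_T^2+e^LY_T\one_A]\leq e^x$ and put $\nu=\eta$. Let $\varsigma$ be the first time when $\tau=4L$, or $T$ if there is none. Define $R$ by the density process
\[
G=\mathcal E\left(-q\int\lambda\,dW^1+\int\one_{[0,\varsigma]}\,\eta\,(q\,dW^2-\kappa\,dW)\right).
\]
The martingale in the exponential has bounded quadratic variation, so $R$ is a probability measure. Since $q\br=\kappa$, the process $W^{(q)}$ is a Brownian motion under $R$. The process $P^{(q)}(A|\cG_t)$ is a bounded stochastic integral with respect to $W^{(q)}$, whence $R(A)=P^{(q)}(A)$.

Formula \eqref{ito} shows that $G=Y^qe^{-\kappa N-q(q-1)K/2}$ on $[0,\varsigma]$. So, with $U=\gamma\log Y+\kappa N$, we have $e^U\leq Y^2/G$ there. For all stopping times $\varsigma'\leq\varsigma$ we obtain
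\[
\E^R\left[e^{U_{\varsigma'}}\right]\leq e^x,\qquad\E^R\left[e^{L+U_T-\log Y_T}\one_{A\cap\{\varsigma=T\}}\right]\leq e^x.
\]
On $[0,\varsigma]$, the drift of $\log Y-\tau/2$ under $R$ is $(q-\frac12)\lambda^2+\kappa\rho\lambda\eta$. Its integral is at most $C\sqrt L$ in absolute value. The martingale part of this process, as well as $N$, has quadratic variation at most $4L+C$. By the Markov inequality and the exponential martingale inequality, outside an event of $R$-probability at most $C/L$ we have
\begin{enumerate}
\item[(1)] $U_t\leq x+k$ for $t\leq\varsigma$;
\item[(2)] $L+U_T-\log Y_T\leq x+k$ on $A\cap\{\varsigma=T\}$;
\item[(3)] $|\log Y_t-\tau_t/2|\leq k\sqrt L$ and $|N_t|\leq k\sqrt L$ for $t\leq\varsigma$.
\end{enumerate}

We claim that on $A$ these conditions imply
\begin{equation}\label{hit}
\tau_t\in I\quad\text{and}\quad\gamma L+\kappa N_t\leq x+k\qquad\text{for some }t\leq\varsigma.
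\end{equation}
If $\log Y_t=L$ for some $t\leq\varsigma$, then this follows from (1) and (3). Otherwise (3) gives $\tau_\varsigma<4L$, so $\varsigma=T$, and (2) reads
\[
(1-\gamma)(L-\log Y_T)+\gamma L+\kappa N_T\leq x+k.
\]
The first term is positive. By (3) and the bound on $x$, it is at most $Ck\sqrt L$. Using (3) again, we get \eqref{hit} with $t=T$.

Finally, under $R$ we can write $N_t=\tilde W_{\tau_t}$ on an extension of the space. Then \eqref{hit} gives \eqref{low1}. If $\gamma=0$, then (1) and $\tau_\varsigma\geq\min I$ give \eqref{low2}.
\end{proof}

For upper bounds we need a martingale $N$ which is bounded from above and whose quadratic variation is large where the claim is large.

\begin{lemma}\label{clock}
Let $M$ be a $(\cG_t)$-martingale under $P^{(q)}$ and let $O\subset\mathbb R^2$ be an open set containing $(0,M_0)$. Suppose that $\Gamma(s,y)\geq0$ is smooth on $O$, $\Gamma_y>0$, and for a constant $\mu\geq0$
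\begin{equation}\label{Gamma}
\Gamma_s+\frac{\Gamma_{yy}}{2\Gamma_y^2}\leq-\mu.
\end{equation}
Then there exists a pathwise square integrable $\nu$, vanishing after the first exit of $(\tau,M)$ from $O$, such that $N+\mu\tau\leq\Gamma(0,M_0)$ on $[0,T]$ and almost every path of $\Gamma(\tau,M)$ is bounded before this exit.
\end{lemma}

\begin{proof}
Solve the ordinary differential equation $d\tau=\Gamma_y^2(\tau,M)\,d\langle M\rangle$, $\tau_0=0$, path by path, on its maximal interval of existence. On this interval let $N=-\int\Gamma_y(\tau,M)\,dM$, so that $\langle N\rangle=\tau$. By the It\^o formula and \eqref{Gamma},
\[
\Gamma(\tau_t,M_t)+N_t+\mu\tau_t\leq\Gamma(0,M_0).
\]
A continuous local martingale on a stochastic interval which is bounded from above has a finite limit and finite quadratic variation at the end of the interval. So $\Gamma(\tau,M)$ is bounded and $\tau$ does not explode. Thus the solution can end only by leaving $O$, and we put $\nu=0$ afterwards.
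\end{proof}

\begin{theorem}\label{large}
Let $\xi$ be a claim with $0<P(\xi=0)<1$ and $\E[\xi^{l}]<\infty$ for some $l>1$. Let $\rho^2\geq1/2$ and $p=P^{(1/\rho^2)}(\xi>0)$. Then, as $n\to\infty$,
\[
\log\Pi(n\xi)=\begin{cases}
2\,\Phi^{-1}\left(\dfrac{1+p}2\right)\sqrt{\log n}+o(\sqrt{\log n}),&\rho^2=\frac12,\\[3mm]
\left(2-\dfrac1{\rho^2}\right)\log n+\dfrac{\sqrt2\,\br}{\rho^2}\,\Phi^{-1}(p)\sqrt{\log n}+o(\sqrt{\log n}),&\rho^2>\frac12.
\end{cases}
\]
\end{theorem}

\begin{proof}
Let $d=\Phi^{-1}((1+p)/2)>0$ if $\gamma=0$, and $d=\Phi^{-1}(p)$ if $\gamma>0$. By Lemma \ref{dual} it is enough to prove that
\begin{equation}\label{goal}
\log\cJ(e^L\xi)=\gamma L+(d+o(1))\kappa\sqrt{2L},\qquad L\to\infty.
\end{equation}

\medskip\noindent
1. \emph{Lower bound.} Let $y<d$, with $y>0$ if $\gamma=0$. Choose $A=\{\xi\geq1/i\}$ with $i$ so large that $P^{(q)}(A)$ exceeds $\Phi(y)$ if $\gamma>0$, and exceeds $2\Phi(y)-1$ if $\gamma=0$. For $x=\gamma L+y\kappa\sqrt{2L}$ these two numbers are the limits of the right hand sides of \eqref{low1} and \eqref{low2}, by Brownian scaling. So Lemma \ref{lower} forces $\cJ(e^L\one_A)\geq e^x$ for large $L$. It remains to note that $\cJ(e^L\xi)\geq\cJ(e^{L-\log i}\one_A)$.

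\medskip\noindent
2. \emph{Choice of $\nu$.} Let $\mu=\gamma/(2\kappa)$ and
\[
Q(s,x)=P\left(\max_{t\leq2L-s}(\tilde W_t+\mu t)<x\right),\qquad s<2L,\quad x>0.
\]
This function is smooth, $Q_x>0$ and $Q_s+\frac12Q_{xx}=\mu Q_x$. Its inverse $\Gamma(s,\cdot)$ in the second variable satisfies \eqref{Gamma}, with equality, on $O=(-\infty,2L)\times(0,1)$. Apply Lemma \ref{clock} to $M_t=P^{(q)}(\xi>0|\cG_t)$. Since $M_T\in\{0,1\}$, the pair $(\tau,M)$ leaves $O$. On $\{\xi>0\}$ the process $M$ does not reach $0$. An exit at a point $(s,1)$ with $s<2L$ is impossible, because $\Gamma$ blows up there. Hence
\begin{equation}\label{ref}
\tau_T\leq2L,\qquad\tau_T=2L\ \text{ on }\{\xi>0\},\qquad\kappa N+\gamma\tau/2\leq x_L:=\kappa\Gamma(0,p).
\end{equation}
The number $x_L$ is the $p$-quantile of $\max_{t\leq2L}(\kappa\tilde W_t+\gamma t/2)$. It has the form of the right hand side of \eqref{goal}. For $\gamma=0$ this is the reflection principle. For $\gamma>0$ it holds because the difference between the maximum and the terminal value is bounded in probability.

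\medskip\noindent
3. \emph{Upper bound.} Let $\eps=L^{-1/3}$ and let $F$ be the profile determined by $r_0=3/2$ and
\[
\omega(r)=\tfrac14(r-1)(2-r)\left((r-q)^2+\eps^2\right).
\]
By \eqref{profile}, both $\Delta$ and $F(0)$ are at most $8\pi/\eps$. Put $z=\log Y-\tau/2$, use the feedback $\eta=q\nu/r(z)$ and define
\[
\Psi=Y^2\exp\left(F(z)-\kappa N-\gamma\tau/2-\eps^2\tau\right).
\]
In \eqref{ito} we have $u=-\kappa$ and $v=(q-r)/2-\eps^2$, so
\[
\cL\Psi=-\left(\frac{(q-r)^2}{2r}+\eps^2\right)\nu^2+\frac12\omega\eta^2-\rho\kappa(q-r)\lambda\nu+\frac12\left(r(r-1)+\omega\right)\lambda^2.
\]
Since $\frac12\omega\eta^2\leq\frac18((q-r)^2+\eps^2)\nu^2$ and $r\leq2$, we get $\cL\Psi\leq C$.

Now let $H_t=(\E[(1+\xi)^l|\cG_t])^{1/l}\geq1$. For some process $h$ we have $dH/H=h\,dW-\frac12(l-1)h^2dt$. By the choice of $\eta$,
\[
d\langle\log\Psi,W\rangle=\left(r(\br\eta-\rho\lambda)-\kappa\nu\right)dt=-r\rho\lambda\,dt.
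\]
Therefore $\cL(\Psi H)=\cL\Psi-\frac12(l-1)h^2-r\rho\lambda h\leq C$. By \eqref{profile} and \eqref{ref},
\[
\Psi\geq e^{-x_L-2\eps^2L}\max\left\{Y^2,Ye^{\tau/2-\Delta}\right\}.
\]
Lemma \ref{verif} gives $Y_T\in\cD_+$. As $e^L\xi\leq e^{\tau_T/2}H_T$, it also gives
\[
\E\left[Y_T^2+e^LY_T\xi\right]\leq C\exp\left(x_L+2\eps^2L+16\pi/\eps\right)=\exp\left(x_L+O(L^{1/3})\right).
\]
This completes the proof of \eqref{goal}.
\end{proof}

\section{General result.}

We can now state the finiteness criteria for all correlations in terms of the original measure $P$.

\begin{theorem}\label{main}
Suppose that $|\rho|<1$ and $\lambda$ is bounded. Then all claims have a finite price if and only if $\rho^2<1/2$. Moreover, for a claim $\xi$:
\begin{enumerate}
\item[(i)] Let $\rho^2=1/2$. If $\E[(\log^+\xi)^l]<\infty$ for some $l>1/2$, then $\Pi(\xi)<\infty$. If $\Pi(\xi)<\infty$, then $\E[(\log^+\xi)^l]<\infty$ for all $l\in(0,1/2)$.
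\item[(ii)] Let $\rho^2>1/2$ and $\alpha=(|\rho|-\br)^2$. If $\E[\xi^l]<\infty$ for some $l>\alpha$, then $\Pi(\xi)<\infty$. If $\Pi(\xi)<\infty$, then $\E[\xi^l]<\infty$ for all $l\in(0,\alpha)$.
\end{enumerate}
\end{theorem}

\begin{proof}
There are claims with arbitrarily heavy tails, so the first assertion follows from Theorem \ref{weak}, (i) and (ii). By the H\"older inequality, statements (i) and (ii) do not change if $P$ is replaced by any $P^{(q)}$. Thus (ii) follows from Theorem \ref{strong}. It remains to prove (i) under $P^{(2)}$. We use the notation of Section 5, with $q=2$, $\gamma=0$ and $\kappa=\sqrt2$.

Suppose that $\Pi(\xi)<\infty$ and fix $x$ with $\cJ(\xi)<e^x$. Inequality \eqref{low2} for $A=\{\xi\geq e^L\}$ shows that, for large $L$,
\[
P^{(2)}(\log\xi\geq L)\leq CL^{-1/2}\log L.
\]
This gives all moments of $\log^+\xi$ of order less than $1/2$.

Conversely, suppose that $l>1/2$ and $M_t=\E^{(2)}[(1+8\log^+\xi)^l|\cG_t]$ is finite. Choose $s_0>0$ with $s_0^l>M_0$, let $k=\sqrt{l-1/2}$, and on $O=\{(s,y)\colon s>-s_0,\ 0<y<(s_0+s)^l\}$ define
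\[
\Gamma(s,y)=\frac{\sqrt{s_0+s}}k\operatorname{artanh}z,\qquad z=\frac y{(s_0+s)^l}.
\]
Since $z\leq\operatorname{artanh}z\leq z/(1-z^2)$, we have
\[
\Gamma_s+\frac{\Gamma_{yy}}{2\Gamma_y^2}=\frac1{k\sqrt{s_0+s}}\left(\frac12\operatorname{artanh}z-\frac{lz}{1-z^2}+k^2z\right)\leq0.
\]
Take $\nu$ from Lemma \ref{clock}. We have $M\geq1$, and $\Gamma$ blows up at the upper boundary of $O$, so $(\tau,M)$ never leaves $O$. Hence $N$ is bounded from above and $8\log^+\xi\leq s_0+\tau_T$. For $\eta=\nu$, formula \eqref{ito} gives
\[
\cL\left(Y^2e^{-\sqrt2N}\right)=\lambda^2,\qquad\cL\left(Ye^{-N/\sqrt2+\tau/8}\right)=-\frac{\nu^2}8-\frac{\lambda\nu}2\leq\frac{\lambda^2}2.
\]
By Lemma \ref{verif}, $Y_T\in\cD_+$ and $\E[Y_T\xi]\leq C\E[Y_Te^{\tau_T/8}]<\infty$.
\end{proof}

\begin{remark}
The threshold can also be described without preferences. If $\rho^2<1/2$, then by \eqref{mA} every non-null event in $\cG_T$ carries a martingale measure with a square integrable density. If $\rho^2\geq1/2$, then every such measure is equivalent to $P$ on $\cG_T$. Indeed, if $Y\in\cD$ vanished on a non-null $A\in\cG_T$, then $\Pi(n\one_A)$ would be bounded, contrary to Theorem \ref{large}.
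\end{remark}

\section{Explicit formulas for a Brownian factor.}

Let $Z=W$ and let $\lambda$ be constant. Under $P^{(q)}$ the variable $Z_T$ is normal with mean $-q\rho\lambda T$ and variance $T$.

\medskip\noindent
Case I: The call option $\xi=(e^{Z_T}-e^z)^+$. If $\rho^2<1/2$, then no number of options is worth more than
\[
\lim_{n\to\infty}\Pi(n\xi)=\frac{e^{\lambda^2T}}{2\theta}\left[\Phi\left(\frac{z+2\rho\lambda T}{\sqrt T}\right)^{-1/(1-2\rho^2)}-1\right].
\]
If $\rho^2>1/2$, then
\[
\Pi(n\xi)=n^{2-1/\rho^2}\exp\left\{-\left(\frac{\sqrt2\,\br}{\rho^2}\cdot\frac{z+\lambda T/\rho}{\sqrt T}+o(1)\right)\sqrt{\log n}\right\}.
\]
The leading power depends on the correlation alone. The strike, the horizon and the Sharpe ratio enter only the second term.

\medskip\noindent
Case II: The claim $\xi=\exp(kZ_T^2)$ with $k>0$. For $\rho^2\leq1/2$ its price is finite. For $\rho^2>1/2$, parts (a) and (b) of Theorem \ref{strong} show that the price is finite if and only if
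\[
2kT(|\rho|-\br)^2<1.
\]

\medskip\noindent
Case III: St.~Petersburg lotteries drawn from the factor. If $P(\xi=2^i)=2^{-i}$ for $i\geq1$, then the price is finite for every $|\rho|<1$. If $P(\xi=4^i)=2^{-i}$, then it is finite for $|\rho|<\cos(\pi/12)\approx0.966$ and infinite for $|\rho|>\cos(\pi/12)$.

\section{Conclusion.}

When the market price of risk is bounded, the value $\rho^2=1/2$ separates two kinds of behavior of a monotone mean-variance investor. Below it, every claim on the factor has a finite price, and her willingness to pay for a claim which may expire worthless is bounded. At and above it, hedging with the stock removes both bounds, at the rates found in Theorems \ref{strong}, \ref{large} and \ref{main}. We have not settled the boundary cases $c=c_*$ in Theorem \ref{strong} and $l=1/2$ in Theorem \ref{main}(i). Our proofs also do not cover the square root models of \cite{TZ}, in which $\lambda$ is unbounded.

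\end{document}
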